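# How Far Dimension-Wise Bounds Extend in Attribute Recommendation: A Sixth-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling-based attribute recommendation needs a confidence radius for the distance between a distribution and its empirical estimate. The AFFAIR framework obtains one by bounding the error in each dimension and aggregating with a union bound. It handles four metric functions this way and proposes the technique for others.

We determine how far the technique extends to metrics induced by norms, under independent sampling. We allow any linear statistics as dimensions, any valid bound on the absolute error of each, and the best possible aggregation. As in AFFAIR, the dimensions and their failure probabilities are fixed before sampling.

For an attribute with $s$ values, we construct a metric on which every such scheme overestimates the expected sampling error of some distribution by a factor $\Omega(s^{1/6})$, at every sample size $m\ge s$. Conversely, every norm metric with values in $[0,1]$ admits a scheme that, at constant confidence, overestimates it by a factor $O(s^{1/6}\log^2 s)$ on all distributions, up to an additive $O(s\log^3 s/m)$. The exponent $1/6$ is therefore exact. Both constructions are existential, and we make no claim about their running time.

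## 1 INTRODUCTION

An attribute recommendation system receives two ad hoc predicates and returns the attributes whose distributions differ most between the two selected subsets [1, 2, 3]. To avoid a full scan, it replaces each distribution $\mathbf p$ by the empirical distribution $\mathbf q$ of a sample. It must then certify that $\|\mathbf q-\mathbf p\|$ is small. The tighter the certificate, the sooner sampling can stop.

TopKAttr [2] derives certificates for two norms. AFFAIR [1] offers a general recipe. It first chooses dimensions suited to the metric: cumulative frequencies for the Kolmogorov–Smirnov (KS) distance, and value frequencies for the Chebyshev, Euclidean and Earth Mover distances. It then bounds the error in each dimension by a variance-sensitive inequality and combines the bounds by a union bound. Extending the recipe to other metrics is left as future work [1, Sec. 3.4].

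There is good reason to expect the recipe to be universal. On those four metrics it loses only $O(\sqrt{\log s})$, where $s$ is the support size (Lem. 1). Moreover, by Talagrand's majorizing measure theorem [4], for every norm and every *single* distribution, some union bound over linear statistics is tight up to a constant in the Gaussian limit. With ad hoc predicates, however, one choice of dimensions must serve all distributions.

**Main contributions.** We show that this requirement has a polynomial price, and we find its exponent. The results concern norm metrics and independent samples, in the model of Def. 1.

- **Lower bound (Thm. 1).** There is a metric of the form $\max_A|\mathbf p(A)-\mathbf p'(A)|$ on which every dimension-wise scheme loses a factor $\Omega(s^{1/6})$. For small target errors this costs a factor $\Omega(s^{1/3})$ in samples. Sharper concentration inequalities, other dimensions and better aggregation cannot remove the loss.
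- **Upper bound (Thm. 3).** Every norm metric has a scheme that loses $O(s^{1/6}\log^2 s)$, apart from a term of lower order in the sample size. The scheme may use exponentially many dimensions.
- **Oblivious covers (Thm. 2).** The main tool is a geometric result. A subset of the cube may have small covers in many weighted Euclidean norms. We replace all of these covers by one, with a controlled increase in size and radius.

## 2 PRELIMINARIES

### 2.1 Problem Statement

Consider an attribute with values in $[s]=\{1,\dots,s\}$. Throughout, $s$ exceeds a sufficiently large absolute constant, and $C$ and $O(\cdot)$ denote absolute constants.

Let $\mathbf p$ be the distribution of the attribute under a predicate. Let $\mathbf q$ be the empirical distribution of $m\ge2$ independent samples from $\mathbf p$. This is the large-table limit of the sampling without replacement used in [1].

A *norm metric* is $D(\mathbf p,\mathbf p')=\|\mathbf p-\mathbf p'\|$, where $\|\cdot\|$ is a norm on the vectors of $\mathbb R^s$ with coordinate sum zero. As in [1], we scale it so that $D\le1$. The quantity to be bounded is
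$$\operatorname{err}(\mathbf p)=\mathbb E\|\mathbf q-\mathbf p\|.$$

**Definition 1 (Dimension-wise scheme).** *A scheme with failure probability $\delta$ consists of countably many dimensions $f_j\in\mathbb R^s$, numbers $\delta_j$ with $\sum_j\delta_j\le\delta$, and bounds $y_j\in[0,\infty]$. The $f_j$ and $\delta_j$ may depend on $D$ and $m$, but not on the sample. Each $y_j$ is any function of the sample such that*
$$\mathbb P_{\mathbf p}\big(|\langle f_j,\mathbf q-\mathbf p\rangle|>y_j\big)\le\delta_j\quad\text{for every distribution }\mathbf p.\tag{1}$$
*The radius of the scheme is*
$$R=\sup\big\{\|\mathbf p'-\mathbf q\| : \mathbf p'\text{ is a distribution and }|\langle f_j,\mathbf p'-\mathbf q\rangle|\le y_j\text{ for all }j\big\}.$$

By the union bound, $\|\mathbf q-\mathbf p\|\le R$ with probability at least $1-\delta$. No smaller radius follows from the per-dimension inequalities alone.

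**Definition 2 (Loss).** *The loss of a norm metric is*
$$\operatorname{loss}(D)=\inf\ \sup_{\mathbf p}\ \limsup_{m\to\infty}\ \frac{\mathbb E_{\mathbf p}R}{\operatorname{err}(\mathbf p)}.$$
*The infimum is over sequences of schemes with $\delta=1/8$, one for each $m$. The supremum is over distributions other than point masses.*

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $s$, $m$ | Support size and sample size |
| $\mathbf p$, $\mathbf q$ | True and empirical distributions |
| $\sigma_{\mathbf p}(f)$ | Standard deviation of $f(i)$ for $i\sim\mathbf p$ |
| $e_i$, $u\circ v$ | Unit vector and coordinate-wise product |
| $x(A)$ | $\sum_{i\in A}x_i$ |
| $\Vert v\Vert_\nu$ | $(\sum_i\nu_iv_i^2)^{1/2}$ |
| $\operatorname{sgn}$ | Sign, with $\operatorname{sgn}0=1$ |

### 2.2 Existing Solutions

**Dimension-wise radii.** Algo. 1 of [1] builds a scheme for each failure probability $1/2,1/4,1/8,\dots$ and bounds $\operatorname{err}(\mathbf p)$ by a weighted average of the aggregated bounds. The scheme for $1/8$ has weight $1/8$. A lower bound on $R$ therefore applies to that algorithm's output, up to this factor.

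For real-valued dimensions, the empirical Bernstein inequality [5, Thm. 4] shows that Eqn. 1 holds with
$$y_j=2\sigma_{\mathbf q}(f_j)\sqrt{\frac{a_j}m}+5(\max f_j-\min f_j)\frac{a_j}m,\qquad a_j=\ln\frac4{\delta_j}.\tag{2}$$
This explains why the recipe works well on the metrics of [1].

**Lemma 1.** *Suppose $\|x\|=\Phi(|\langle f_1,x\rangle|,\dots,|\langle f_N,x\rangle|)$, where $\Phi$ is a norm that is coordinate-wise nondecreasing on nonnegative vectors. Then $\operatorname{loss}(D)\le\sqrt{2\pi\ln(32N)}$.*

All four metrics of [1] have this form with $N=s$.

**Holistic radii.** Suppose $\|x\|$ is the maximum of $|x(A)|$ over a family of sets. Let $\hat r$ be the empirical Rademacher average of the family. Then
$$2\hat r+3\sqrt{\ln(2/\delta)/(2m)}$$
is a valid radius for every $\mathbf p$, and $\mathbb E\hat r\le2\operatorname{err}(\mathbf p)+m^{-1/2}$. Both facts follow from standard symmetrization and concentration arguments [6, 7]. Thus the benchmark $\operatorname{err}(\mathbf p)$ is attainable without knowing $\mathbf p$, up to a constant factor and an additive $O(m^{-1/2})$.

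## 3 A LOWER BOUND FOR ALL SCHEMES

We build many distributions, each with its own important direction. No single dimension is correlated with more than a few of these directions. A fixed budget of failure probability must therefore neglect most of them. Proofs are deferred to Sec. 5.

### 3.1 A Hard Metric Function

Let $b=\lfloor(s/2)^{1/3}\rfloor$. Arrange $2b^3$ of the values into $b^2$ groups, each consisting of $b$ disjoint pairs. A *word* is a set $A$ containing one value from each group. Let $\bar A$ be the set of partners of its values, and let $\mathbf p_A$ be uniform on $A\cup\bar A$.

For $f\in\mathbb R^s$ and a group $g$, let $\Delta_g$ be the value of $f$ at the element of $A$ in group $g$, minus its value at the partner. We say that $f$ *detects* $A$ if
$$\Big(\sum_g\Delta_g\Big)^2>4b\sum_g\Delta_g^2.$$

**Lemma 2.** *There is a family $\mathcal A$ of $\lfloor e^b\rfloor$ words such that:*

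1. *$|A'\cap(A\cup\bar A)|\le6b$ for all distinct $A,A'\in\mathcal A$;*
2. *every $f\in\mathbb R^s$ detects at most $2s^3$ words of $\mathcal A$.*

Let $D_*$ be the metric of the norm
$$\|x\|_*=\max\Big\{\max_i|x_i|,\ \max_{A\in\mathcal A}|x(A)|\Big\}.$$
It is a largest discrepancy over a family of sets. So are the KS, Chebyshev and Earth Mover distances of [1], whose families are the prefixes, the singletons and all sets.

**Lemma 3.** *Under $D_*$, we have $\operatorname{err}(\mathbf p_A)\le7/\sqrt m$ for all $A\in\mathcal A$ and $m\ge s$.*

### 3.2 Narrow Bounds Are Rare

The next lemma uses only the validity of a bound. This makes the lower bound independent of the concentration inequality behind the scheme.

**Lemma 4.** *Let $(f,\delta',y)$ satisfy Eqn. 1. Let $\mathbf p$ have smallest nonzero probability $p_{\min}$, and put $\sigma=\sigma_{\mathbf p}(f)$. If $0<u\le\sigma\sqrt{p_{\min}}/8$, then*
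$$\mathbb P_{\mathbf p}(y<u)\le\delta'\big(1+e^{72mu^2/\sigma^2}\big).$$

**Theorem 1.** *For every $m\ge s$ and every scheme for $D_*$ with $\delta\le1/8$, there is $A\in\mathcal A$ such that*
$$\mathbb P_{\mathbf p_A}\Big(R\ge\frac{s^{1/6}}{50\sqrt m}\Big)\ge\frac13,\qquad\text{although}\qquad\operatorname{err}(\mathbf p_A)\le\frac7{\sqrt m}.$$
*Moreover, $\operatorname{loss}(D_*)=\Theta(s^{1/6})$.*

Consider reaching expected radius $\epsilon\le s^{-1/2}$ on every $\mathbf p_A$ with $m\ge s$ samples. A dimension-wise scheme needs $m=\Omega(s^{1/3}/\epsilon^2)$. The holistic radius needs only $m=O(1/\epsilon^2)$.

## 4 NEAR-OPTIMAL DIMENSIONS FOR THE WORST CASE

A norm is a maximum of linear statistics. Chaining bounds such a maximum using covers of the statistics at successive scales. The relevant distance between statistics depends on the distribution, so we need covers that work for all distributions at once.

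### 4.1 Oblivious Covers

We first consider the easier task of predicting three quarters of the signs of a vector. Each instance $\theta$ below has its own distribution and its own small cover. The conclusion provides one list for all instances.

**Lemma 5.** *Let $t\in[s]$ and $\eta=10^{-4}\sqrt{t/s}$. Suppose each $\theta$ in a finite nonempty set $\Theta$ has:*

- *a distribution $P_\theta$ on $[s]$;*
- *a vector $v_\theta\in\mathbb R^s$ with $|v_\theta(i)|>2$ on the support of $P_\theta$;*
- *a set $C_\theta$ of at most $e^t$ vectors.*

*Suppose also that for all $\theta,\theta'\in\Theta$, some $c\in C_\theta$ satisfies*
$$P_\theta\{i:|v_{\theta'}(i)-c(i)|>1\}\le\eta.$$
*Then there is a list of at most $(4s)^{200t}(1+\log_2|\Theta|)$ sign vectors such that, for every $\theta$, some listed $z$ has $P_\theta\{i:z_i\ne\operatorname{sgn}v_\theta(i)\}\le1/4$.*

The threshold $\sqrt{t/s}$ is the source of the exponent $1/6$. Boosting these predictions and refining one scale at a time gives the following theorem.

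**Theorem 2 (Oblivious covers).** *Let $K\subseteq[-1,1]^s$, $t\in[s]$ and $\varepsilon\ge1/s$. There is a set $G\subseteq[-1,1]^s$ with $\ln|G|\le Ct\ln^3s$ that has the following property. For every $\nu\in[0,1]^s$ such that $K$ can be covered by at most $e^t$ balls of $\|\cdot\|_\nu$-radius $\varepsilon$,*
$$\sup_{u\in K}\min_{g\in G}\|u-g\|_\nu\le C\,(s/t)^{1/4}\sqrt{\ln s}\;\varepsilon.$$

### 4.2 The Resulting Radius

Ignoring logarithms, a chaining step at entropy $t$ now loses $(s/t)^{1/4}$. Skipping all steps below entropy $t$ loses $\sqrt t$. The two losses balance at $t=s^{1/3}$.

**Theorem 3.** *For every norm metric and every $\delta\in(0,1)$, there are finitely many dimensions $f_j$ and probabilities $\delta_j$, independent of $m$, with the following property. With the bounds of Eqn. 2 and $\Lambda=\ln(2/\delta)$, for all $\mathbf p$ and $m\ge2$,*
$$\mathbb E_{\mathbf p}R\le C\sqrt\Lambda\,s^{1/6}\ln^2 s\cdot\operatorname{err}(\mathbf p)+C\Lambda\,\frac{s\ln^3s}{m}.$$

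If $\mathbf p$ is not a point mass, then $\operatorname{err}(\mathbf p)$ has order $m^{-1/2}$ as $m\to\infty$. The additive term therefore does not affect the loss.

**Corollary 1.** *The largest loss of a norm metric on $s$ values is $\Omega(s^{1/6})$ and $O(s^{1/6}\ln^2s)$.*

## 5 THEORETICAL ANALYSIS

Besides Hoeffding and Chernoff bounds, we use four standard facts.

- **Sauer's lemma [8].** A set system of VC dimension at most $V$ on $M$ points has at most $(M+1)^V$ sets.
- **Sudakov's inequality [7].** If a centered Gaussian process has expected supremum $w$, then its index set has a $\rho$-dense subset, in the $L_2$ distance of the process, of size at most $\exp(Cw^2/\rho^2)$.
- **Symmetrization [7].** For independent centered random vectors $Y_l$ and independent uniform signs $\xi_l$, we have $\mathbb E\|\sum\xi_lY_l\|\le2\mathbb E\|\sum Y_l\|$.
- **Mean central limit theorem [9].** A sum of $N$ independent uniform signs can be coupled with a $\mathcal N(0,N)$ variable at expected distance at most $C$.

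**Proof of Lem. 1.** Use Eqn. 2 with $\delta_j=1/(8N)$, so that $R\le\Phi(y_1,\dots,y_N)$. Let $S=\Phi(\sigma_{\mathbf p}(f_1),\dots,\sigma_{\mathbf p}(f_N))$, which is positive unless $\mathbf p$ is a point mass. Bounded convergence gives $\limsup\sqrt m\,\mathbb ER\le2S\sqrt{\ln(32N)}$.

By Jensen's inequality, $\operatorname{err}(\mathbf p)\ge\Phi\big((\mathbb E|\langle f_j,\mathbf q-\mathbf p\rangle|)_j\big)$. By the central limit theorem, $\sqrt m$ times the right side tends to $S\sqrt{2/\pi}$. Dividing proves the claim. □

**Proof of Lem. 2.** Draw $N=\lfloor e^b\rfloor$ words independently and uniformly.

For two draws, $|A'\cap(A\cup\bar A)|$ is binomial with mean $b$. It exceeds $6b$ with probability at most $(e/6)^{6b}\le e^{-4b}$. So property 1 fails with probability at most $e^{-2b}$. When it holds, the words are distinct, because $b^2>6b$.

Now fix $f$. Given $A\cup\bar A$, the $\Delta_g$ have fixed magnitudes and independent uniform signs. By Hoeffding's inequality, $f$ detects a random word with probability at most $\beta=2e^{-2b}$. Hence it detects at least $2s^3$ of the draws with probability at most $(N\beta)^{2s^3}\le e^{-2s^3}$.

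Detection is a homogeneous linear inequality in the $s^2$ products $f(i)f(i')$. The sets $\{A:f\text{ detects }A\}$ therefore have VC dimension at most $s^2$. There are at most $2^s$ words, so by Sauer's lemma there are at most $e^{s^3}$ such sets. A union bound shows that property 2 fails with probability at most $e^{-s^3}$. □

**Proof of Lem. 3.** Let $x=\mathbf q-\mathbf p_A$. We have $\mathbb E\max_i|x_i|\le\mathbb E\|x\|_2\le m^{-1/2}$ and $\mathbb E|x(A)|\le m^{-1/2}$.

Every other $A'\in\mathcal A$ has $\mathbf p_A(A')\le3/b$. Hence $\mathbb Ee^{\pm\lambda mx(A')}\le e^{3m\lambda^2/b}$ for $0<\lambda\le1$. Taking $\lambda=b/\sqrt m$ gives
$$\mathbb E\max_{A'\ne A}|x(A')|\le\frac{\ln(2|\mathcal A|)+3m\lambda^2/b}{\lambda m}\le\frac5{\sqrt m}.$$
Adding the three bounds proves the lemma. □

**Proof of Lem. 4.** Adding a constant to $f$ does not affect Eqn. 1, so assume $\langle f,\mathbf p\rangle=0$. Put $\lambda=8u/\sigma^2$. On the support of $\mathbf p$ we have $|f|\le\sigma/\sqrt{p_{\min}}$, and thus $|\lambda f|\le1$.

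Define the distribution $p'_i=p_ie^{\lambda f(i)}/Z$. For $|z|\le1$ we have $e^z\le1+z+z^2$ and $z(e^z-1)\ge z^2/2$. Therefore
$$Z\le1+\lambda^2\sigma^2\le2,\qquad\langle f,\mathbf p'\rangle\ge\frac{\lambda\sigma^2}{2Z}\ge2u.$$

Split the event $\{y<u\}$ into two parts. On the part where $|\langle f,\mathbf q\rangle|>u$, the bound fails for $\mathbf p$. This part has $\mathbf p$-probability at most $\delta'$.

On the part where $|\langle f,\mathbf q\rangle|\le u$, we have $|\langle f,\mathbf q-\mathbf p'\rangle|\ge u>y$. This part has $\mathbf p'$-probability at most $\delta'$. On it, the likelihood ratio of the sample under $\mathbf p$ against $\mathbf p'$ is
$$Z^me^{-\lambda m\langle f,\mathbf q\rangle}\le e^{m\lambda^2\sigma^2+m\lambda u}=e^{72mu^2/\sigma^2}.$$
Adding the two parts proves the lemma. □

**Proof of Thm. 1.** Let $\gamma=\frac1{40}\sqrt{b/m}$ and
$$x_A=\frac{\gamma}{b^2}(\mathbf 1_A-\mathbf 1_{\bar A}).$$
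Then $\|x_A\|_*\ge\gamma\ge s^{1/6}/(50\sqrt m)$. We show that for some $A$, the scheme often fails to exclude $\mathbf q+x_A$.

Fix $j$ and $A$. Write $u_{j,A}=|\langle f_j,x_A\rangle|=\gamma|\sum_g\Delta_g|/b^2$ and $\sigma=\sigma_{\mathbf p_A}(f_j)$. The pair in group $g$ contributes at least $\Delta_g^2/2$ to the sum of squared deviations of $f_j$ over the $2b^2$ support points. Hence $\sum_g\Delta_g^2\le4b^2\sigma^2$. This gives two estimates.

- Always, by Cauchy–Schwarz, $u_{j,A}^2\le4\gamma^2\sigma^2$. Thus $72mu_{j,A}^2\le b\sigma^2/2$.
- If $f_j$ does not detect $A$, then $u_{j,A}^2\le16\gamma^2\sigma^2/b$. Thus $72mu_{j,A}^2\le\sigma^2$.

Since $m\ge2b^3$ and $p_{\min}=1/(2b^2)$, the first estimate also gives $u_{j,A}\le\sigma\sqrt{p_{\min}}/8$. So Lem. 4 applies whenever $u_{j,A}>0$. When $u_{j,A}=0$, the event $y_j<u_{j,A}$ is empty. By property 2 of Lem. 2, for large $s$,
$$\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\sum_j\mathbb P_{\mathbf p_A}(y_j<u_{j,A})\le\sum_j\delta_j\Big(1+e+\frac{2s^3e^{b/2}}{|\mathcal A|}\Big)\le4\delta\le\frac12.$$
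Hence for some $A$, with probability at least $1/2$, we have $|\langle f_j,x_A\rangle|\le y_j$ for all $j$.

Each value in $A\cup\bar A$ has expected count at least $b$. By a Chernoff bound, all these values have $q_i\ge1/(4b^2)\ge\gamma/b^2$, except with probability $2b^2e^{-b/8}\le1/6$. In that case $\mathbf q+x_A$ is a distribution. So $R\ge\gamma$ with probability at least $1/3$. Lem. 3 gives the bound on $\operatorname{err}(\mathbf p_A)$.

For any sequence of schemes, some $A$ is selected for infinitely many $m$. Thus $\operatorname{loss}(D_*)\ge s^{1/6}/1050$. Lem. 1 with $N=s+|\mathcal A|$ gives the matching upper bound. □

**Proof of Lem. 5.** For each pair $(\theta,\theta')$, fix a vector $c(\theta,\theta')\in C_\theta$ as in the hypothesis. Let $E(\theta,\theta')$ be the set of coordinates where it differs from $v_{\theta'}$ by more than $1$.

Put $n=200t$ and $\tau=1/\sqrt{st}$. Call $i$ *heavy* for $\theta$ if $P_\theta(i)>\tau$, and *light* otherwise. Consider the following experiment.

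1. Draw $\theta$ uniformly from $\Theta$, and draw $I_1,\dots,I_n$ independently from $P_\theta$.
2. Form the tags $T_l=(I_l,\ \operatorname{sgn}v_\theta(I_l),\ \text{whether }I_l\text{ is heavy for }\theta)$.
3. Draw a fresh $\theta'$ from the conditional law of $\theta$ given $T_1,\dots,T_n$.

We show that $\operatorname{sgn}v_{\theta'}$ predicts $\operatorname{sgn}v_\theta$ well. Write $E=E(\theta,\theta')$. Although $P_\theta(E)\le\eta$, the set $E$ depends on the samples through $\theta'$. The first two steps show that few samples fall in it nevertheless.

*Step 1: heavy samples.* The set $E$ has at most $\eta/\tau=10^{-4}t$ heavy elements. Let $N_i$ be the number of samples equal to $i$. By Cauchy–Schwarz,
$$\sum_{i\in E,\ i\text{ heavy}}N_i\le n\eta+10^{-2}\sqrt t\,\Big(\sum_i(N_i-nP_\theta(i))^2\Big)^{1/2}.$$
The sum of squares has expectation at most $n$. So the expected fraction of samples that are heavy and lie in $E$ is at most $\eta+0.01$.

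*Step 2: light samples.* The experiment is symmetric in the samples, so it suffices to consider the last one. Condition on $T_1,\dots,T_{n-1}$, and let $\rho$ be the resulting law of $\theta$. Let $Q_\theta$ be the law of one tag under $\theta$, and let $\mu=\sum_\theta\rho(\theta)Q_\theta$. By Bayes' rule, the conditional probability of the outcome $(\theta,\ T_n=a,\ \theta')$ is
$$\rho(\theta)\rho(\theta')\,\frac{Q_\theta(a)Q_{\theta'}(a)}{\mu(a)}.\tag{3}$$

There are $2s$ light tags. Those with $\mu(a)<1/(100s)$ have total probability at most $0.02$. Every light tag has $Q_{\theta'}(a)\le\tau$ for every $\theta'$. So the remaining light tags satisfy $Q_{\theta'}(a)/\mu(a)\le100s\tau$. Summing Eqn. 3 over those whose value lies in $E(\theta,\theta')$ gives at most
$$100s\tau\sum_{\theta,\theta'}\rho(\theta)\rho(\theta')P_\theta(E(\theta,\theta'))\le100s\tau\eta=0.01.$$
Together with Step 1, the expected fraction of samples in $E$ is at most $0.05$.

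*Step 3: prediction.* For $c\in C_\theta$, let
$$B_c=\{i:c(i)\operatorname{sgn}v_\theta(i)\le1\}.$$
Given $\theta$, these are at most $e^t$ fixed sets. By Hoeffding's maximal inequality, the largest excess of $P_\theta(B_c)$ over the sample frequency of $B_c$ has expectation at most $\sqrt{t/(2n)}=0.05$.

Now take $c=c(\theta,\theta')$. Almost surely, every observed tag has positive probability under $\theta'$. Hence $v_{\theta'}(I_l)\operatorname{sgn}v_\theta(I_l)>2$ for all $l$. A sample outside $E$ is therefore outside $B_c$. It follows that $\mathbb EP_\theta(B_c)\le0.1$.

Outside $B_c\cup E$, the vectors $v_{\theta'}$ and $v_\theta$ have the same sign. So $\operatorname{sgn}v_{\theta'}$ has expected $P_\theta$-error at most $0.1+\eta\le1/8$.

*Step 4: the list.* There are at most $(4s)^n$ possible tag sequences. Draw $\theta'$ in advance for each of them, and list the vectors $\operatorname{sgn}v_{\theta'}$. For some outcome of these draws, the error of the best listed vector, averaged over $\theta$, is at most $1/8$. By Markov's inequality, this list serves at least half of $\Theta$. Remove the served instances and repeat. At most $1+\log_2|\Theta|$ rounds are needed. □

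**Proof of Thm. 2.** *Discretization.* Keep one point of $K$ from each occupied cell of a grid of side $s^{-2}$. Round each eligible $\nu$ down to multiples of $s^{-3}$. The covering hypothesis is preserved. Undoing these changes increases the distance to any $g\in[-1,1]^s$ by at most $s^{-3/2}+2/s\le3\varepsilon$. It therefore suffices to handle a set $\Omega$ of $s^{O(s)}$ pairs $(\nu,u)$.

*One refinement.* Let $\eta$ be as in Lem. 5. Fix $g\in\mathbb R^s$ and $h>0$, and put $M_h=16\varepsilon^2/(\eta h^2)$. We construct a set $Z(g,h)$ of $\exp(O(t\ln^2s))$ sign vectors such that every $(\nu,u)\in\Omega$ has some $z\in Z(g,h)$ with
$$\nu\{i:|u_i-g_i|>h/2,\ z_i\ne\operatorname{sgn}(u_i-g_i)\}\le M_h.\tag{4}$$

For a given pair, let $V=\{i:|u_i-g_i|>h/2\}$. If $\nu(V)<M_h$, any sign vector works, and we include one. Otherwise, let $\mathcal P$ be the nonempty polytope of distributions on $V$ with $P(i)\le\nu_i/M_h$ for all $i$. By the usual volume bound, $\mathcal P$ has a subset of size $e^{O(s)}$ that is $0.05$-dense in total variation.

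Let $\Theta$ consist of all triples $\theta=(\nu,u,P)$ with $P$ in this subset. Set $P_\theta=P$ and $v_\theta=4(u-g)/h$. Let $C_\theta$ consist of the vectors $4(c-g)/h$, where $c$ ranges over the centers of the cover for $\nu$.

Every $u'\in K$ has a center $c$ with $\|u'-c\|_\nu\le\varepsilon$. The set where $|u'_i-c_i|>h/4$ then has $\nu$-weight at most $16\varepsilon^2/h^2=\eta M_h$, and hence $P$-probability at most $\eta$. So Lem. 5 applies. It gives a list of $\exp(O(t\ln s))$ sign vectors. For every pair and every $P\in\mathcal P$, some listed vector has error at most $0.3$.

Fix a pair. By the minimax theorem, some distribution on the list has expected error at most $0.3$ against all $P\in\mathcal P$ simultaneously. Let $B\subseteq V$ be the set of coordinates on which a draw from this distribution errs with probability above $0.3$. If $\nu(B)\ge M_h$, then $\nu$ conditioned on $B$ lies in $\mathcal P$, which is a contradiction. Thus $\nu(B)<M_h$.

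By Hoeffding's inequality, the majority of a suitable odd number $O(\ln s)$ of draws is correct on all of $V\setminus B$ with positive probability. Including all such majorities in $Z(g,h)$ proves Eqn. 4.

*Iteration.* Let $h_l=(3/4)^l$, $G_0=\{0\}$ and
$$G_{l+1}=\{g+h_lz/4 : g\in G_l,\ z\in Z(g,h_l)\}.$$
Stop at the first $L$ with $h_L\le s^{-2}$, and set $G=G_L$. Then $L=O(\ln s)$ and $\ln|G|=O(t\ln^3s)$. Also $G\subseteq[-1,1]^s$, since $\sum_lh_l/4\le1$.

Given $(\nu,u)$, choose $z$ by Eqn. 4 at each step. Call the coordinates counted there *exceptional*. Suppose $|u_i-g_i|\le h_l$ and $i$ is not exceptional at step $l$. Then either its error is at most $h_l/2$, or the step moves in the correct direction. In both cases the new error is at most $3h_l/4=h_{l+1}$.

So a coordinate that is never exceptional has final error at most $h_L$. A coordinate that is first exceptional at step $l$ has final error at most $h_l+\sum_{l'\ge l}h_{l'}/4\le2h_l$. The final $g$ therefore satisfies
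$$\|u-g\|_\nu^2\le sh_L^2+\sum_{l<L}4h_l^2M_{h_l}\le s^{-3}+\frac{64L\varepsilon^2}\eta=O\big(\sqrt{s/t}\,\ln s\cdot\varepsilon^2\big).\qquad\square$$

**Proof of Thm. 3.** Let $F$ be the set of $f\in\mathbb R^s$ with $\langle f,x\rangle\le\|x\|$ for all zero-sum $x$. By duality, $\|x\|=\max_{f\in F}\langle f,x\rangle$.

*Step 1: the dimensions.* For each reference value $r\in[s]$, let $d_i=\|e_i-e_r\|\le1$. Every $f\in F$ can be written as $f=f(r)\mathbf 1+d\circ u$, with $u\in[-1,1]^s$ and $u_r=0$. Let $K_r$ be the set of these vectors $u$.

Put $t_l=2^l\lceil s^{1/3}\rceil$ for $0\le l\le L$, where $s/2<t_L\le s$. Apply Thm. 2 to $K_r$ with $t=t_l$ and $\varepsilon=C_1/\sqrt{t_l}$, and call the result $G_{r,l}$. The constant $C_1\ge1$ is fixed in Step 2. The dimensions form $L+2$ layers:

- layer $0$ contains $d\circ g$, for all $r$ and $g\in G_{r,0}$;
- layer $l\in[L]$ contains $d\circ(g-g')$, for all $r$, $g\in G_{r,l}$ and $g'\in G_{r,l-1}$;
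- the last layer contains $e_1,\dots,e_s$.

Divide $\delta$ equally among the layers, and equally within each layer. Then $a_j=O(\Lambda t_l\ln^3s)$ in layer $l$, and $a_j=O(\Lambda\ln s)$ in the last layer. Every dimension has range at most $4$.

*Step 2: every sample meets the covering hypothesis.* Fix $\mathbf q$. For independent standard Gaussians $\gamma_i$, define
$$w=w(\mathbf q)=\mathbb E_\gamma\Big\|\sum_i\sqrt{q_i}\,\gamma_i(e_i-\mathbf q)\Big\|.$$
This is the expected supremum of a Gaussian process on $F$ with $L_2$ distance $\sigma_{\mathbf q}(f-f')$. Since $F$ is symmetric, $\sigma_{\mathbf q}(f)\le\sqrt{\pi/2}\,w\le1.5w$ for all $f\in F$.

If $w=0$, then $\mathbf q$ is a point mass, and the last layer alone gives $R=O(\Lambda s\ln s/m)$. This implies Eqn. 6 below, so assume $w>0$.

Let $r$ be a most frequent value. For $f\in F$ and $q_i>0$, we have $|f(i)-\langle f,\mathbf q\rangle|\le1.5w/\sqrt{q_i}$. Hence $\sqrt{q_i}\,|f(i)-f(r)|\le3w$, and so $\sqrt{q_i}\,d_i\le3w$. The weights $\nu_i=q_id_i^2/(9w^2)$ thus lie in $[0,1]$. They satisfy
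$$\sigma_{\mathbf q}(d\circ v)^2+\langle d\circ v,\mathbf q\rangle^2=9w^2\|v\|_\nu^2\quad\text{for all }v.\tag{5}$$

Let $t=t_l$. By Sudakov's inequality, $F$ splits into at most $e^{t/2}$ classes of $\sigma_{\mathbf q}$-diameter $O(w/\sqrt t)$. Since $q_r\ge1/s$, the number $\langle d\circ u,\mathbf q\rangle=\langle f,\mathbf q\rangle-f(r)$ has magnitude at most $1.5w\sqrt s$. Split each class further by rounding this number to a multiple of $w/\sqrt t$. This multiplies the number of classes by at most $5s\le e^{t/2}$.

By Eqn. 5, the resulting classes of $K_r$ have $\|\cdot\|_\nu$-diameter at most $C_1/\sqrt t$, for an absolute constant $C_1$. So by Thm. 2, every $u\in K_r$ has some $g_l\in G_{r,l}$ with
$$\|u-g_l\|_\nu\le\rho_l:=Cs^{1/4}t_l^{-3/4}\sqrt{\ln s}.$$

*Step 3: chaining.* Let $x$ be a zero-sum vector with $|\langle f_j,x\rangle|\le y_j$ for all $j$. Choose $f\in F$ with $\langle f,x\rangle=\|x\|$, and let $u\in K_r$ correspond to $f$. Then
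$$\|x\|=\langle d\circ g_0,x\rangle+\sum_{l=1}^L\langle d\circ(g_l-g_{l-1}),x\rangle+\langle d\circ(u-g_L),x\rangle.$$

By Eqn. 5, the dimension used from layer $l$ has standard deviation $O(w\rho_l)$. For $l=0$, this also uses $\sigma_{\mathbf q}(f)\le1.5w$ and $\rho_0=\Omega(1)$. By Eqn. 2, its term is
$$O\Big(w\,(s/t_l)^{1/4}\ln^2s\,\sqrt{\Lambda/m}+\Lambda t_l\ln^3s/m\Big).$$
Both parts sum geometrically over $l$.

For the last term, the last layer gives $|x_i|=O(\sqrt{q_i\Lambda\ln s/m}+\Lambda\ln s/m)$. By Cauchy–Schwarz,
$$\sum_i\sqrt{q_i}\,d_i|u_i-g_L(i)|\le3w\rho_L\sqrt s=O(w\sqrt{\ln s}).$$
So the last term is $O(w\ln s\sqrt{\Lambda/m}+\Lambda s\ln s/m)$. Altogether, for every sample,
$$R\le C\sqrt\Lambda\,s^{1/6}\ln^2s\cdot\frac{w(\mathbf q)}{\sqrt m}+C\Lambda\frac{s\ln^3s}m.\tag{6}$$

*Step 4: comparison with the true error.* It remains to show that
$$\mathbb E\,w(\mathbf q)/\sqrt m\le C\operatorname{err}(\mathbf p)+Cs^{5/6}/m.\tag{7}$$
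We first reduce to samples in which every value is either absent or frequent. Put $H=s^{1/3}$ and $N_i=mq_i$. The argument below proves Eqn. 7 with the width replaced by a slightly smaller quantity that still satisfies Eqn. 6.

Let $S_i$ be a sum of $N_i$ independent uniform signs, and define
$$w_0=\frac1{\sqrt m}\,\mathbb E_S\Big\|\sum_iS_i(e_i-\mathbf q)\Big\|.$$
Replacing $e_i-\mathbf q$ by $e_i-\mathbf p$ changes the expected norm by at most $\sqrt m\,\|\mathbf q-\mathbf p\|$. Symmetrization then gives
$$\mathbb E\,w_0/\sqrt m\le3\operatorname{err}(\mathbf p).\tag{8}$$
By the mean central limit theorem, applied independently to each $S_i$, and since $\|e_i-\mathbf q\|\le1$, we have $w\le w_0+Cs/\sqrt m$. Inserted directly into Eqn. 6, this would give an additive term of order $s^{7/6}/m$. We avoid that by rerunning Steps 2 and 3 with
$$\tilde w=C_2\big(w_0+\sqrt{s/m}\,H\big)$$
in place of $w$, for a large constant $C_2$. By Eqn. 8, $\tilde w$ satisfies Eqn. 7.

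Those steps used only two properties of $w$. The first is $\sigma_{\mathbf q}(f)\le1.5w$ on $F$. Khintchine's inequality gives $\sigma_{\mathbf q}(f)\le Cw_0$, so $\tilde w$ has this property. The second is the partition of $F$ at each level $t=t_l$. For this we use the Sudakov inequality for signs [4, 7]: if $N$ vectors in $\mathbb R^m$ are pairwise $\alpha$-separated in $\ell_2$ and have entries bounded by $\beta$, then their signed sums have expected maximum at least $C^{-1}\min\{\alpha\sqrt{\ln N},\ \alpha^2/\beta\}$.

Apply it to the vectors with entries $(f(X)-\langle f,\mathbf q\rangle)/\sqrt m$, where $X$ runs over the sampled values. Their $\ell_2$ distance is $\sigma_{\mathbf q}$, their entries are bounded by $\beta=m^{-1/2}$, and their expected maximum is $w_0$. Thus $F$ splits into at most $e^{t/2}$ classes of diameter
$$O\Big(\frac{w_0}{\sqrt t}+\sqrt{\frac{w_0}{\sqrt m}}\Big)=O\Big(\frac{w_0+t/\sqrt m}{\sqrt t}\Big).$$
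So Step 2 applies at level $l$ with $w_l=\tilde w+t_l/\sqrt m$ in place of $w$. The weights $\nu$ may be scaled differently at each level, since Thm. 2 covers all eligible weights.

In Step 3, the term for layer $l$ now contains $w_l$, and the last term contains $w_L$. The parts $t_l/\sqrt m$ add at most
$$O\Big(\sqrt\Lambda\,\ln^2s\sum_l(s/t_l)^{1/4}\,t_l/m\Big)=O\big(\sqrt\Lambda\,s\ln^2s/m\big).$$
Hence Eqn. 6 holds with $\tilde w$ in place of $w$. Taking expectations and using Eqn. 7 for $\tilde w$ proves the theorem. □

## 6 RELATED WORK

**Attribute recommendation and confidence bounds.** SeeDB [3], TopKAttr [2] and AFFAIR [1] rank attributes by distribution distances. Recent work sharpens confidence intervals for sampling without replacement [10] and studies the bootstrap empirical process [11]. A separate line of work studies worst-case estimation of the distance itself [12, 13]. Our question is how tight a certificate can be on each individual distribution.

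**Union bounds and chaining.** Chaining with covers is due to Dudley [14], and Talagrand [4] proved that generic chaining is tight for a single Gaussian process. We know of no earlier determination of the cost of using one union bound for all multinomial covariances.

**Learning with an unknown marginal.** Benedek and Itai [15] characterized learning under a fixed distribution by covers. Dudley, Kulkarni, Richardson and Zeitouni [16] showed that uniformly bounded covers do not suffice for a family of distributions. That is the closest precedent for the obstruction in Thm. 1. Lem. 5 identifies a scale at which separate covers on a finite domain can be merged.

**Borrowed techniques.** The family in Lem. 2 is a design in the sense of Nisan and Wigderson [17], and Lem. 4 is a change-of-measure argument. Prediction by a posterior sample was studied by Haussler, Kearns and Schapire [18]. The minimax and majority step in Thm. 2 follows Nisan's proof of the hard-core lemma [19]. Moran and Yehudayoff [20] use a similar step for sample compression.

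## 7 CONCLUSION

With dimensions and failure probabilities fixed in advance, dimension-wise bounding loses $O(\sqrt{\log s})$ on the four metrics of AFFAIR. On the worst norm metric it loses $s^{1/6}$, up to a factor $O(\log^2s)$. A framework that is nearly tight for all norms must therefore leave this model, for example by choosing its dimensions from the data or by bounding the norm as a whole. It remains open to close the logarithmic gap and to find a hard metric that can be evaluated in polynomial time.
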